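# Online Bin Packing with Item Size Estimates and a Few Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose you are packing for a move and have judged your belongings by eye. You will not measure all of them before you start, but you might measure a few. How many measurements does it take to pack almost as well as someone who knows every size?

In online bin packing with item size estimates, introduced by Gehnen and Usdenski, every size is announced up to a relative error $\delta$. No deterministic algorithm beats the ratio $4/3$, however small $\delta>0$ is. We allow the algorithm to measure $q$ items of its choice exactly before they arrive.

We prove three results for $0<\delta<1$, where $\kappa=\frac{1+\delta}{1-\delta}$. First, deterministic algorithms cannot beat $4/3$ with $o(n)$ measurements on $n$ items. Second, randomized algorithms have asymptotic ratio $1+\Omega(\min\{1,\sqrt{\kappa/q}\})$. Third, a randomized algorithm matches this bound on all lists, against an oblivious adversary. Thus, for small $\varepsilon$, randomized algorithms need $\Theta\big(\frac{1}{(1-\delta)\varepsilon^2}\big)$ measurements for ratio $1+\varepsilon$, regardless of the number of items.

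## 1 Introduction

An online bin packing algorithm has to place each item before it sees the next one. In practice, it often has a rough idea of what is coming. Gehnen and Usdenski [7] model this by announcing an estimate for every item, correct up to a relative error $\delta$. For deterministic algorithms, they prove a lower bound of $4/3$ for every $\delta>0$ and of $3/2$ for $\delta>41/43$. They achieve $3/2$ for $\delta\le 1/35$, and $4/3$ when at most two items fit into a bin.

Their model lies between measuring everything in advance and knowing nothing, and their lower bound shows that better estimates never bring the ratio close to $1$. We therefore ask what happens if the estimates stay rough, but a few items may be measured exactly.

Let $R(\delta,q)$ be the optimal asymptotic ratio of randomized algorithms with $q$ measurements against an oblivious adversary. We show that for all $0<\delta<1$ and $q\ge1$,

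$$R(\delta,q)=1+\Theta\Big(\min\big\{1,\sqrt{\kappa/q}\big\}\Big),\qquad \kappa=\frac{1+\delta}{1-\delta}.$$

The constants are absolute, and we have not optimized them. The algorithm handles arbitrary sizes and arrival orders, and it takes all measurements at once. The lower bound also covers adaptive measurements taken at any time.

Both randomization and estimates are needed. A deterministic algorithm must measure all but an $O(\varepsilon)$ fraction of the items to reach ratio $1+\varepsilon$. For $\delta=1$, where an estimate no longer bounds a size from below, no fixed number of measurements brings the ratio close to $1$.

Section 2 contains the lower bounds. Section 3 presents and analyzes the algorithm Sample-and-Plan, and Section 4 closes with open questions.

### 1.1 Related Work

For classical online bin packing, Balogh et al. proved a lower bound of $1.54278$ [4] and an upper bound of $1.57829$ [3]. A recent preprint reports $1.57822$ [12].

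Sampling has been used to approximate the *number* of bins needed. Batu, Berenbrink and Sohler [5] use size-weighted samples, and Beigel and Fu [6] use uniform samples. In our model, the estimates let us simulate size-weighted sampling at the price of a factor $\kappa$. Querying exact values that are known to lie in given intervals goes back to Kahan [9].

### 1.2 Relaxed Online Computation

Packing a predicted list and fitting the actual items into its slots is an established technique. Rhee and Talagrand [14] use it for random items, and Angelopoulos, Kamali and Shadkami [1] use it for predicted frequencies. Closest to our upper bound is a recent preprint [15] that obtains asymptotic ratio $1$ in a learning-from-samples model. It uses $OPT+O(OPT^{9/10})$ bins with high probability at sampling rates $p\ge OPT^{-1/20}$. Such a sample grows with the input, whereas ours has a fixed size that is optimal up to a constant factor. Corollary 12 states what our method gives for uniform samples.

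In the advice model, linearly many bits are needed to beat $4-2\sqrt2$ [13]. This is consistent with our result, because an exact size can contain arbitrarily many bits.

### 1.3 Preliminaries and Notation

**Definition 1.** In *online bin packing with estimates and $q$ measurements*, the algorithm initially receives $\delta$ and an estimate $c'(a)\in(0,1]$ for each item of a list $L=a_1,\dots,a_n$. The actual size $c(a)$ lies in $[(1-\delta)c'(a),\min\{(1+\delta)c'(a),1\}]$. Items are revealed in order, and each must be placed irrevocably into a unit bin before the next is revealed. Up to $q$ times, the algorithm may name any item and learn its actual size.

**Definition 2.** An algorithm is *$r$-competitive* if $\mathbb E[ALG(L)]\le r\cdot OPT(L)+K$ for every input fixed in advance, where $K$ does not depend on the input. $R(\delta,q)$ is the infimum of all achievable $r$.

For a list $F$, let $c(F)$ be its total size and $F(I)$ the number of its items with size in the interval $I$. A *fractional packing* gives nonnegative weights to feasible bins so that each size is covered at least as often as it occurs. Its minimum total weight $LP(F)$ satisfies $c(F)\le LP(F)\le OPT(F)$. Hoberg and Rothvoss [8] proved that $OPT(F)\le LP(F)+O(\log(2+LP(F)))$. In particular, for $0<\eta<1$,

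$$OPT(F)\le(1+\eta)LP(F)+O(1/\eta).\tag{1}$$

All constants hidden in the $O$-notation are absolute. We write $x^+=\max\{x,0\}$.

## 2 Lower Bounds

Both constructions announce every item with size $1/2$. Throughout this section, $\gamma=\delta/8$.

### 2.1 Lower Bound for Deterministic Algorithms

We adapt the adaptive construction of [2, 7] so that measured items are of no use to the algorithm.

**Theorem 3.** *Let $\delta>0$ and $0\le\varphi<1$. A deterministic algorithm that measures at most $\varphi n+o(n)$ of $n$ items has competitive ratio at least $1+\frac{1-\varphi}{3(1+\varphi)}$.*

*Proof.* Call an item *fresh* if it has been neither measured nor revealed. The adversary maintains an open interval, initially $(\frac12-\gamma,\frac12)$, and follows two rules.

- A fresh item that is measured gets size $\frac12+2\gamma$. It will fit with no other item.
- A fresh item that is revealed gets the midpoint of the interval as its size. If the algorithm puts it into an empty bin, it is *laid out* and the midpoint becomes the upper end of the interval. Otherwise it is *stacked* and the midpoint becomes the lower end.

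Let $s$ count the stacked items. The number of fresh items minus $s$ starts at $n$ and decreases in unit steps. When it reaches zero, the adversary picks $z$ in the current interval and gives all $s$ fresh items the size $1-z$. These fit with every stacked item and with no laid-out item. At this moment, at most one item has been revealed but not yet packed.

Let $g$ be the number of items of size $\frac12+2\gamma$. Each stacked item lies on a laid-out item, so $3s\le n-g$. No bin holds three items, and the algorithm forms at most $s+1$ pairs. Hence

$$ALG(L)\ge n-s-1\ge\frac{2n+g}{3}-1.$$

Offline, we can pair the items of size $1-z$ with the stacked items and pair the remaining items below $\frac12$ with each other. Thus $OPT(L)\le(n+g+1)/2$. The claim follows from $g\le\varphi n+o(n)$. ∎

### 2.2 Lower Bound for Randomized Algorithms

Here the algorithm must guess how many partners will arrive for its first items. When the estimates are poor, the partners can hide among many tiny items, so most measurements miss them.

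**Theorem 4.** *For $0<\delta<1$ and $q\ge1$, we have $R(\delta,q)\ge1+\frac1{600}\min\{1,\sqrt{\kappa/q}\}$.*

*Proof.* We define an integer $k$ and the size of a *decoy* as follows.

- If $\delta<\frac12$, then $k=1$ and a decoy has size $\frac12+2\gamma$.
- If $\delta\ge\frac12$, then $k=\lfloor\frac1{2(1-\delta)}\rfloor$ and a decoy has size $\frac{1-\delta}2$.

In both cases $k\ge\kappa/8$. Let $\beta=\frac14\min\{1,\sqrt{k/q}\}$, and draw a hidden sign $\sigma\in\{-1,+1\}$ uniformly. For large $m$, the list has three parts:

1. $m$ items of size $\frac12-\gamma$.
2. $km$ *candidates*. Independently, each is a *partner* of size $\frac12+\gamma$ with probability $p_\sigma=\frac{1+\sigma\beta}{2k}$, and a decoy otherwise.
3. $m$ items of size $\frac12+2\gamma$.

Let $P$ be the number of partners and $\ell$ the number of items larger than $\frac12$. Let $x$ be the number of bins holding a single item after the first part, so that $(m+x)/2$ bins are in use. Of the $\ell$ large items, at most $\min\{x,P\}$ can join these bins. Therefore

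$$ALG(L)\ge\ell+\frac{m+x}2-\min\{x,P\}=\ell+\frac{m-P}2+\frac{|x-P|}2 .$$

Offline, we combine partners with items of the first part and pair the rest of the first part. If the decoys are small, $k$ of them have total size at most $\frac14$ and fit next to an item of the third part. In both cases,

$$OPT(L)\le\ell+\frac{(m-P)^+}{2}+1 .$$

In particular, $\mathbb E[OPT(L)]\le3m$. Given $\sigma$, the variable $P$ has mean $\mu=(1+\sigma\beta)m/2\le m$ and variance at most $m$. Hence $\mathbb E|P-\mu|\le\sqrt m$, and

$$\mathbb E[ALG(L)-OPT(L)]\ge\tfrac12\,\mathbb E|x-\mu|-\sqrt m-1.\tag{2}$$

When $x$ is fixed, the algorithm has seen at most $q$ candidates. Whichever it chose, its observations can be simulated from $q$ independent Bernoulli$(p_\sigma)$ bits. The Kullback–Leibler divergence between the two possible distributions of these bits is at most

$$q\,\frac{(p_{+1}-p_{-1})^2}{p_{+1}(1-p_{+1})}\le\frac{8q\beta^2}{k}\le\frac12 .$$

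By Pinsker's inequality, their total variation distance is at most $\frac12$. So the guess "$\sigma=+1$ if and only if $x\ge m/2$" is wrong with probability at least $\frac14$. When it is wrong, $|x-\mu|\ge\beta m/2$.

By (2), the expected excess is at least $\beta m/16-\sqrt m-1$. Letting $m\to\infty$ gives a ratio of at least $1+\beta/48$, and $k\ge\kappa/8$ yields the claim. ∎

For $\delta=1$, the same proof works with $k=q$ and decoys of size $\frac1{4k}$. It gives the lower bound $1+\frac1{192}$ for every $q$.

## 3 The Sample-and-Plan Algorithm

The algorithm Sample-and-Plan (SP) scales a sample up to a *forecast* of the whole list and reserves space according to it. We aim for a relative loss of $O(\eta)$, where $\eta=\sqrt{\kappa/q}$.

The obvious plan reserves one slot per forecast item. However, there are about $\log(1/\eta)$ relevant size classes, and adding up their sampling errors only gives the bound $O(\eta\sqrt{\log(1/\eta)})$. To match Theorem 4, we make the errors of different classes cancel. We convert a small share of each class's slots into *blocks*, which other classes may borrow. We also limit how many items may move up into larger slots. Most of the error then falls on the blocks.

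### 3.1 The Algorithm

Assume $q>\kappa$. Otherwise Next Fit, with ratio $2$, already matches Theorem 4. Set

$$\eta=\sqrt{\kappa/q},\qquad u=\Big\lceil\frac{8(1+\delta)}{q}\sum_{a\in L}c'(a)\Big\rceil,\qquad J=\lceil\log_2(1/\eta)\rceil .$$

For $0\le j<J$, *class $j$* consists of the sizes in $(4^{-j-1},4^{-j}]$. Class $J$ consists of the sizes up to $4^{-J}$. We write $F_j$ for the class-$j$ items of a list $F$. For $j<J$, let

$$\alpha_j=\eta\,2^{j/2},\qquad W_j=4^ju,\qquad t_j=\lceil(j+1)W_j/\alpha_j\rceil ,$$

and let $\alpha_J=1$. Then all $\alpha_j\le1$, and

$$\sum_{j=0}^J\alpha_j2^{-j}\le5\eta.\tag{3}$$

#### 3.1.1 Measuring Phase

Let $\pi(a)=1/W_j$ if $a$ has class $j<J$, and $\pi(a)=c(a)/u$ if it has class $J$. This number depends on the actual size, but it is at most

$$\pi'(a)=\min\{1,\;4(1+\delta)c'(a)/u\},$$

which depends only on the estimate.

1. Mark each item $a$ independently with probability $\pi'(a)$. If more than $q$ items are marked, abort and run Next Fit.
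2. Measure the marked items, and *keep* each of them independently with probability $\pi(a)/\pi'(a)$.
3. Build the forecast $F$. A kept item of class $j<J$ contributes $W_j$ copies of itself. A kept item of class $J$ contributes $4^Ju$ items of size $4^{-J}$.

If we ignore the abort rule, each item $a$ is kept independently with probability $\pi(a)$.

#### 3.1.2 Planning Phase

1. For each $j<J$, sort $F_j$ by non-increasing size. Its $i$-th item gives a *slot* of the same size if $\lfloor(1-\alpha_j)i\rfloor>\lfloor(1-\alpha_j)(i-1)\rfloor$. Let $S_j$ be the list of these slots.
2. For each $j\le J$, create $b_j=\lfloor\alpha_j(2^jc(F_j)-LP(F))^+\rfloor$ *blocks of level $j$*. Such a block has size $2^{-j}$.
3. Pack all slots and blocks optimally into bins.

For every $s$, the number of slots in $S_j$ of size at least $s$ is $\lfloor(1-\alpha_j)F_j([s,1])\rfloor$. Consequently, for every interval $I$ within class $j$,

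$$S_j(I)\le(1-\alpha_j)F(I)+1,\qquad c(S_j)\ge(1-\alpha_j)c(F_j)-4^{-j}.\tag{4}$$

#### 3.1.3 Update Phase

A slot holds at most one item. An item of size $x$ placed in a slot of size $y$ *crosses* all points of $[x,y)$. A point in class $j$ is *saturated* once $t_j+1$ items cross it. An arriving item of class $j$ and size $x$ is handled as follows.

1. If $j<J$, find the smallest empty slot of $S_j$ with size $y\ge x$. If it exists and $[x,y)$ contains no saturated point, place the item there.
2. If the item has not been placed, put it into the current block of class $j$. If there is none or the item does not fit, first *request* a new block of level $j$.

Requests are served as in the buddy system [11]. Take a smallest free block of size at least $2^{-j}$. If there is none, open an *extra bin* and take it as a block of level $0$. Halve the block until it has size $2^{-j}$, each time leaving the other half free.

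**Theorem 5.** *There is an absolute constant $C$ such that for $0<\delta<1$ and $q>\kappa$, SP takes at most $q$ measurements and satisfies, on every input fixed in advance,*

$$\mathbb E[SP(L)]\le\big(1+C\sqrt{\kappa/q}\big)\,OPT(L)+C\sqrt{q/\kappa}.$$

### 3.2 Packing with an Arbitrary Forecast

To prove the theorem, we first analyze the planning and update phases for an arbitrary forecast $F$ and an arbitrary input list $B$. We measure their difference in two ways.

Let $\Delta_j=c(B_j)-c(F_j)$ and $\Delta=\max_k|\Delta_0+\dots+\Delta_k|$. For $j<J$, let

$$T_j(F,B)=\max_{\mathcal I}\sum_{I\in\mathcal I}\big((1-\alpha_j)F(I)-B(I)-t_j\big),$$

where $\mathcal I$ ranges over finite, possibly empty, families of disjoint intervals within class $j$. Finally, set

$$w_j=4^{-j}\big(T_j(F,B)+5t_j\big)\ \text{ for } j<J,\qquad w_J=0,\qquad D(F,B)=9\Delta+3\sum_jw_j .$$

The first lemma shows that the blocks cost almost nothing. Merging small items into larger containers is also used in [8].

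**Lemma 6.** *The planning phase uses at most $(1+\eta)LP(F)+O(1/\eta)$ bins.*

*Proof.* Take an optimal fractional packing of $F$, and modify each bin at random. Independently for each $j$, with probability $\alpha_j$, replace its class-$j$ items by $\lfloor2^jv\rfloor$ blocks of level $j$, where $v$ is their total size. The bin remains feasible.

Taking expectations gives a fractional packing of weight $LP(F)$ with at least $b_j$ blocks of each level $j$. It still contains each item of $F_j$ with weight at least $1-\alpha_j$. For every $s$, the weight of the class-$j$ items of size at least $s$ is therefore at least the number of class-$j$ slots of size at least $s$. So the slots can fractionally replace items that are no smaller. The claim follows from (1). ∎

**Lemma 7.** *The class-$j$ items placed in slots have total size at least $(1-\alpha_j)c(F_j)-w_j$.*

*Proof.* This is trivial for $j=J$, so let $j<J$ and consider the final packing. For an empty slot of size $y$, let $I(y)$ be the interval of all $x\le y$ in class $j$ such that $[x,y)$ contains no saturated point. If two such intervals meet, one contains the other. Hence the maximal ones are disjoint and cover all empty slots.

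Fix a maximal interval $I=I(y)$. The slot $y$ was always empty, and saturated points stay saturated. Thus every item with size in $I$ was placed in a slot with size in $I$.

Unless $I$ reaches the lower end of the class, the points immediately to its left are saturated. The $t_j+1$ items crossing them have sizes below $I$. Their slots lie in $I$, because $y$ was available. By (4), the number of empty slots in $I$ is at most

$$S_j(I)-B(I)-(t_j+1)\le(1-\alpha_j)F(I)-B(I)-t_j .$$

At most one maximal interval reaches the lower end, and for it the bound is larger by $t_j+1$. So at most $T_j(F,B)+t_j+1$ slots are empty, each of size at most $4^{-j}$.

The unused space in occupied slots equals the integral, over the class, of the number of items crossing a point. It is therefore at most $(t_j+1)4^{-j}$. Together with (4), the total loss is at most $4^{-j}(T_j(F,B)+2t_j+3)\le w_j$. ∎

**Lemma 8.** *Let $r_j$ be the total size of the blocks requested by class $j$. If $N\ge1$ extra bins are opened, then for some $k$,*

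$$N\le2+\sum_{j\le k}(r_j-2^{-j}b_j).$$

*Proof.* Call a level *exhausted* if it has no free block at some moment. Halving creates a free block of a level only when that level has none, and it creates only one. So an exhausted level ends with at most one free block.

Level $0$ is exhausted because $N\ge1$. Let $k$ be maximal such that levels $0,\dots,k$ are all exhausted. A request of a level above $k$ always has a free block of level $k+1$ available. It therefore never uses an extra bin or a block of level at most $k$.

Hence the space $N+\sum_{j\le k}2^{-j}b_j$ is divided between requests of levels at most $k$ and free blocks of these levels. These free blocks have total size less than $2$. ∎

**Lemma 9.** *With forecast $F$, the planning and update phases pack any list $B$, in any order, into at most $(1+16\eta)OPT(F)+D(F,B)+O(1/\eta)$ bins.*

*Proof.* By Lemma 7, the class-$j$ items placed in blocks have total size

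$$f_j\le\alpha_jc(F_j)+\Delta_j+w_j .$$

For $j\ge1$, every block of class $j$ except the last is filled to at least a fraction $1-2^{-j}$. Thus $r_j\le(1+2^{1-j})f_j+2^{-j}$. This also holds for $j=0$, by the Next Fit bound $r_0\le2f_0+1$.

By definition, $2^{-j}b_j\ge\alpha_jc(F_j)-\alpha_j2^{-j}LP(F)-2^{-j}$. Using $c(F_j)\le LP(F)$, we obtain

$$r_j-2^{-j}b_j\le\Delta_j+2^{1-j}|\Delta_j|+3\alpha_j2^{-j}LP(F)+3w_j+2^{1-j}.$$

Now sum over $j\le k$. The terms $\Delta_j$ keep their signs and contribute at most $\Delta$. Since $|\Delta_j|\le2\Delta$, the terms $2^{1-j}|\Delta_j|$ contribute at most $8\Delta$. By (3) and Lemma 8, there are at most $D(F,B)+15\eta LP(F)+6$ extra bins. Adding the bins of Lemma 6 completes the proof. ∎

### 3.3 Accuracy of the Sampled Forecast

It remains to bound $D$ for the sampled forecast. We view $T_j$ as the overflow of a finite queue with negative drift, and use an exponential moment argument in the style of Kingman [10].

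**Lemma 10.** *Let $0<\alpha\le1$ and $t,W>0$. Let $X_1,\dots,X_n$ be independent with $\mathbb EX_i=-\alpha$, $|X_i|\le W$ and $\mathbb EX_i^2\le W$. Let $T$ be the maximum of $\sum_{I}\big(\sum_{i\in I}X_i-t\big)$ over all families of disjoint index intervals. Then*

$$\mathbb E\,T\le\frac{\alpha n}{e^{\alpha t/W}-1}.$$

*Proof.* Let $\theta=\alpha/W$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\theta X_i}\le1-\theta\alpha+\theta^2W=1$.

Let $Q_0=0$, and let $Q_i$ be $Q_{i-1}+X_i$ clipped to $[0,t]$. Let $Y_i$ and $Z_i$ be the amounts clipped at the top and at the bottom, and let $Y$ and $Z$ be their sums. Then

$$X_i=Q_i-Q_{i-1}+Y_i-Z_i .$$

Summing this over each interval of a family gives $T\le Y$. Summing over all indices gives $\mathbb EZ=\mathbb EQ_n+\mathbb EY+\alpha n$. By convexity,

$$e^{\theta(Q_{i-1}+X_i)}\ge e^{\theta Q_i}+\theta e^{\theta t}Y_i-\theta Z_i .$$

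The left side has expectation at most $\mathbb Ee^{\theta Q_{i-1}}$. We telescope and use $e^{\theta Q_n}\ge1+\theta Q_n$ to get

$$0\ge\mathbb EQ_n+e^{\theta t}\,\mathbb EY-\mathbb EZ=(e^{\theta t}-1)\,\mathbb EY-\alpha n .\qquad∎$$

**Lemma 11.** *If $F$ is built by keeping each item $a\in L$ independently with probability $\pi(a)$, then both $\mathbb E\,D(F,L)$ and $\mathbb E\,D(L,F)$ are $O(\eta\,c(L)+u/\eta)$.*

*Proof.* An item $a$ contributes to $c(F)$ a random amount in $[0,u]$ with mean $c(a)$, all within its own class. This amount has variance at most $u\,c(a)$. So the $\Delta_j$ are independent, have mean zero, and have total variance at most $u\,c(L)$. Doob's $L^2$ maximal inequality gives

$$\mathbb E\Delta\le2\sqrt{u\,c(L)}\le\eta\,c(L)+u/\eta .$$

Next,

$$\sum_{j<J}4^{-j}t_j\le\frac{2u}\eta\sum_{j\ge0}(j+1)2^{-j/2}\le\frac{24u}{\eta}.$$

Finally, fix $j<J$, sort the $n_j$ items of $L_j$ by size, and let $\xi_i$ indicate that the $i$-th one is kept. Disjoint size intervals correspond to disjoint index intervals. For $T_j(F,L)$, take $X_i=(1-\alpha_j)W_j\xi_i-1$. For $T_j(L,F)$, take $X_i=1-\alpha_j-W_j\xi_i$.

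In both cases, $\mathbb EX_i=-\alpha_j$, $|X_i|\le W_j$ and $\mathbb EX_i^2\le(W_j-1)+\alpha_j^2\le W_j$. Lemma 10 gives

$$\mathbb E\,T_j\le\frac{\alpha_jn_j}{e^{j+1}-1}\le\eta\,n_j .$$

Since $4^{-j}n_j\le4c(L_j)$, we conclude that $\sum_j4^{-j}\,\mathbb E\,T_j\le4\eta\,c(L)$. ∎

*Proof of Theorem 5.* First ignore the abort rule. We apply Lemma 9 twice. The first application bounds the cost of the algorithm. The second is only part of the analysis and uses $L$ as a forecast for packing $F$:

$$SP(L)\le(1+16\eta)OPT(F)+D(F,L)+O(1/\eta),$$

$$OPT(F)\le(1+16\eta)OPT(L)+D(L,F)+O(1/\eta).$$

With Lemma 11 and $c(L)\le OPT(L)$, this yields

$$\mathbb E[SP(L)]\le(1+O(\eta))\,OPT(L)+O(u/\eta).\tag{5}$$

The estimates satisfy $(1-\delta)\sum_ac'(a)\le c(L)$. Hence $u\le8\eta^2c(L)+1$, and $u/\eta\le8\eta\,OPT(L)+1/\eta$.

The number of marked items has mean and variance at most $q/2$. By Chebyshev's inequality, the algorithm aborts with probability at most $2/q\le2\eta$. Next Fit uses at most $2\,OPT(L)+1$ bins, so the abort rule adds at most $4\eta\,OPT(L)+2$ to the expected cost. ∎

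The proof of (5) works for every integer $u\ge1$ and every $0<\eta<1$, and it does not use the estimates. It therefore also applies to uniform samples.

**Corollary 12.** *Suppose that no estimates are given, but each item of a fixed list is shown in advance independently with a known probability $p>0$. For every $0<\varepsilon<1$, there is an online algorithm with expected cost at most $(1+\varepsilon)OPT(L)+O\big(\frac1{p\varepsilon}\big)$.*

*Proof.* Take $u=\lceil1/p\rceil$, so that $\pi(a)\le p$. Keep each shown item with probability $\pi(a)/p$, and apply (5) with $\eta$ a small constant multiple of $\varepsilon$. ∎

If $OPT(L)\ge1/p$ is known up to a constant factor, a suitable $\varepsilon$ gives an expected excess of $O(\sqrt{OPT(L)/p})$ bins.

## 4 Final Remarks and Open Questions

With measurements, the accuracy of the estimates determines how many measurements a given ratio requires. Up to constant factors, every accuracy $0<\delta\le1/2$ is equally good. Even very poor estimates remain useful, as long as $\delta<1$.

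The measurements can be replaced by a little control over the order. A packer who may fetch $q$ items of their choice first can put each into its own bin and then continue with SP. This costs at most $q$ further bins.

It matters that measurements are exact. Suppose they have an adversarial relative error, however small. In the construction of Theorem 4 with $k=1$ and large decoys, we can then shrink $\gamma$ until every measurement may be answered with $1/2$. The ratio then stays bounded away from $1$.

Our bounds determine the order of $R(\delta,q)-1$, but not its leading constant, and they say little about very small budgets. How many measurements are needed to beat $4/3$ on all lists when $\delta$ is small? It would also be interesting to know how the answer changes when a few items may violate their estimates.

## References

1. S. Angelopoulos, S. Kamali, K. Shadkami. Online bin packing with predictions. *IJCAI*, 2022.
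2. L. Babel, B. Chen, H. Kellerer, V. Kotov. Algorithms for on-line bin-packing problems with cardinality constraints. *Discrete Applied Mathematics* 143, 2004.
3. J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. A new and improved algorithm for online bin packing. *ESA*, 2018.
4. J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin. A new lower bound for classic online bin packing. *Algorithmica* 83, 2021.
5. T. Batu, P. Berenbrink, C. Sohler. A sublinear-time approximation scheme for bin packing. *Theoretical Computer Science* 410, 2009.
6. R. Beigel, B. Fu. A dense hierarchy of sublinear time approximation schemes for bin packing. *FAW-AAIM*, 2012.
7. M. Gehnen, A. Usdenski. Online bin packing with item size estimates. arXiv:2505.09321, 2025.
8. R. Hoberg, T. Rothvoss. A logarithmic additive integrality gap for bin packing. *SODA*, 2017.
9. S. Kahan. A model for data in motion. *STOC*, 1991.
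10. J. F. C. Kingman. A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* 60, 1964.
11. K. C. Knowlton. A fast storage allocator. *Communications of the ACM* 8, 1965.
12. K. Martin. Tightening the online bin packing gap from both sides, and the limits of the current methods. arXiv:2610.32367, 2026.
13. J. W. Mikkelsen. Randomization can be as helpful as a glimpse of the future in online computation. *ICALP*, 2016.
14. W. T. Rhee, M. Talagrand. On-line bin packing of items of random sizes, II. *SIAM Journal on Computing* 22, 1993.
15. Optimal online bin packing under prophet, random-order, and learning-from-samples models. arXiv:2612.34286, 2026.
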